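# Finite Examples Can Force Undecidable Ontologies

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that some ontology of tuple-generating dependencies (TGDs) fits a collection of positive and negative examples, each a finite relational structure. We ask whether one can always choose a fitting ontology with decidable query answering, and show that one cannot. We give a fixed finite collection of examples, over unary symbols and two binary symbols, that admits a fitting ontology. For every fitting ontology over this schema, some conjunctive query has undecidable certain answers, both over arbitrary and over finite models. The proof rests on a finite structure whose TGD theory is decidable although every sufficiently strong finite part of it is not. In particular, this structure has no finite basis of TGDs, which answers a question of Hosemann, Jung, Lutz and Rudolph. We also show that the triangle, which they conjectured to have no such basis, does have one.

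## 1 Introduction

An ontology *fits* a collection of examples if it is true in every positive example and false in every negative one. Hosemann et al. (2025) studied this notion for examples that are finite relational structures, called instances, and ontologies that are finite sets of TGDs over the schema of the examples. They showed that the existence of a fitting ontology is decidable even for unrestricted TGDs, and that one can be computed whenever it exists.

An ontology is usually built in order to answer queries with it. For full and frontier-guarded TGDs this is always possible (Baget et al. 2011), but for unrestricted TGDs it is undecidable (Beeri and Vardi 1981). Fitting seems to offer a way around this problem, because the examples leave much freedom. We may weaken a TGD as long as it still excludes the same negative examples. We may also add any TGD that is true in the positive examples, and the set of *all* such TGDs has decidable query answering. This suggests the following question.

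> If some ontology fits the examples, does one with decidable query answering fit them?

We show that the answer is no. There is one finite collection of examples that admits a fitting ontology and such that every fitting ontology has a conjunctive query with undecidable certain answers (Theorem 3). The query depends only on the number of frontier variables in the TGDs of the ontology. The proof deals with the two freedoms in turn.

We first show that adding true TGDs does not help. We construct a finite instance $P$ and finitely many TGDs true in $P$ such that every ontology that is true in $P$ and entails these TGDs is undecidable (Theorem 1). The difficulty is that a finite instance validates pumping rules, which destroy the usual encodings of computations. We therefore separate any two tape cells by $n$ distinct tokens. A TGD with fewer than $n$ frontier variables must miss one token, and we show that it then sees only a bounded part of the tape.

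It follows that $P$ has no finite TGD-basis. Hosemann et al. left open whether such instances exist and conjectured that the triangle is one. We prove that the triangle has a finite TGD-basis (Theorem 2).

We next show that weakening does not help either. A negative example only says that *some* TGD of the ontology fails in it, and that TGD may have a head of any size and shape. We design examples for which every such head contains a prescribed pattern. Together, these patterns make every fitting ontology carry out the computation.

Proofs that are not given in the main text are in the appendix.

**Related Work.** Funk, Hosemann and Lutz (2026) ask when examples determine an $\mathcal{EL}$ or $\mathcal{ELI}$ ontology up to equivalence, and show that this fails for very simple ontologies. Our examples do not determine the ontology, but they determine that it is undecidable. Grosser and Lutz (2026) study fitting to open-world examples, which is a different setting.

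The closest precedent that we know is in semigroup theory. By results of Sapir (1987; 1988), there are finite semigroups such that every finitely based periodic variety containing them has an undecidable word problem. The idea of hiding a computation from laws with few variables comes from that area. Those results concern identities and involve no negative examples. We need a countermodel that also satisfies laws with arbitrary premises and existential conclusions.

Several of our tools are classical. String rewriting is encoded by path constraints as in Grahne and Thomo (2003). Finite models are handled by recursive inseparability as in Gurevich (1966). The instances in Section 3 are variants of the universal automaton of a language (Conway 1971; Lombardy and Sakarovitch 2008). The negative examples in Section 4 are inspired by duals of trees (Nešetřil and Tardif 2000).

## 2 Preliminaries

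**Instances, TGDs.** An *instance* is a possibly infinite set of facts over a finite relational schema. Homomorphisms and conjunctive queries (CQs) are defined as usual, and $q(I)$ is the set of answers to $q$ on $I$. A *TGD* has the form $\varphi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$, where the *body* $\varphi$ and the *head* $\psi$ are conjunctions of atoms without constants or equality. The variables $\bar x$ are the *frontier variables*. A *match* in $I$ is a homomorphism from the body to $I$. The TGD is *true* in $I$ if the restriction of every match to $\bar x$ extends to a homomorphism from the head to $I$. An *ontology* is a finite set of TGDs. We write $[n]$ for $\{1,\dots,n\}$.

**Query Answering.** Let $\mathcal O$ be a set of TGDs, $D$ a finite instance, and $\bar a$ a tuple of values of $D$. We write $\mathcal O,D\models q(\bar a)$ if $\bar a\in q(I)$ for every model $I\supseteq D$ of $\mathcal O$. Equivalently, $h(\bar a)\in q(I)$ for every model $I$ of $\mathcal O$ and every homomorphism $h:D\to I$. The two definitions agree because duplicating values affects neither TGDs nor CQs. We write $\models_{\rm fin}$ if only finite models are considered.

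*Query answering for $(\mathcal O,q)$* is the problem of deciding, given $D$ and $\bar a$, whether $\mathcal O,D\models q(\bar a)$. *Finite query answering* uses $\models_{\rm fin}$ instead.

**Fitting, Finite Bases.** We follow Hosemann et al. (2025). A *fitting instance* is a pair $(\mathsf P,\mathsf N)$ of non-empty finite sets of finite instances. An ontology over their schema *fits* it if all members of $\mathsf P$ are models of the ontology and no member of $\mathsf N$ is. Let $\mathrm{Th}(\mathsf P)$ be the set of TGDs true in all members of $\mathsf P$. A *finite TGD-basis* of $\mathsf P$ is an ontology that entails exactly the TGDs in $\mathrm{Th}(\mathsf P)$.

**Lemma 1.** *For every finite set $\mathsf P$ of finite instances and every CQ $q$, query answering for $(\mathrm{Th}(\mathsf P),q)$ is in coNP.*

*Proof.* We have $\mathrm{Th}(\mathsf P),D\models q(\bar a)$ if and only if $h(\bar a)\in q(P)$ for all $P\in\mathsf P$ and all $h:D\to P$. The condition is necessary since each $P$ is a model. It is sufficient since it says that the TGD with body $D$ and head $q(\bar a)$ belongs to $\mathrm{Th}(\mathsf P)$. ∎

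A finite TGD-basis of $\mathsf P$ fits $(\mathsf P,\mathsf N)$ whenever any ontology does (Hosemann et al. 2025, Lemma 5). Our question therefore has a positive answer whenever such a basis exists.

## 3 Finite Bases and Their Approximations

If an instance has no finite basis, one may try to settle for a large finite part of its theory. We show that this can be worse than having the whole theory.

**Theorem 1.** *There are a finite instance $P$, over unary symbols and two binary symbols, and an ontology $\mathcal O_{\rm rw}$ true in $P$ with the following property. For every ontology $\mathcal O$ that is true in $P$ and entails $\mathcal O_{\rm rw}$, there is a CQ $q$ such that query answering and finite query answering for $(\mathcal O,q)$ are undecidable.*

For all large $k$, the theorem applies to the set of TGDs with at most $k$ variables that are true in $P$. Together with Lemma 1, it also gives the following.

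**Corollary 1.** *The instance $P$ has no finite TGD-basis.*

We now prove Theorem 1.

**The Rewriting System.** Fix a deterministic Turing machine $\mathcal M$ with a one-way infinite tape, states $Q$, initial state $r_0$, tape alphabet $\Sigma$, blank $\square$, and partial transition function $\delta$. It *accepts* if its head falls off the left end of the tape, and *rejects* if no transition applies. We choose $\mathcal M$ so that the accepted and the rejected inputs are recursively inseparable. That is, no decidable set contains all of the former and none of the latter.

The *markers* are $\triangleright$, the symbols of $\Sigma$, an eraser $e$, and symbols $\overrightarrow r$ and $\overleftarrow r$ for $r\in Q$. For a set $Z$ of *tokens*, the alphabet $\Gamma_Z$ consists of the markers and a letter $c_p$ for each $p\in Z$. We rewrite words over $\Gamma_Z$ by the following rules, where $r\in Q$, $a\in\Sigma$, and $p,p'$ range over tokens, possibly equal.

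1. $\overrightarrow r\,c_p\Rightarrow c_p\,\overrightarrow r$ and $c_p\,\overleftarrow r\Rightarrow\overleftarrow r\,c_p$.
2. $\overrightarrow r\,a\Rightarrow v$ and $a\,\overleftarrow r\Rightarrow v$, where $v=a'\,\overrightarrow{r'}$ if $\delta(r,a)=(r',a',\text{right})$ and $v=\overleftarrow{r'}\,a'$ if $\delta(r,a)=(r',a',\text{left})$.
3. $\triangleright\,\overleftarrow r\Rightarrow e$.
4. $e\,c_p\Rightarrow c_p\,e$ and $e\,a\Rightarrow e$.
5. $c_p\,c_{p'}\Rightarrow c_{p'}\,c_p$ and $c_p\,c_p\Rightarrow c_p$.

Both sides of a rule always mention the same tokens. A set of words is *closed* if it is closed under rewriting of factors.

Let $\Delta=\Gamma_{\{1\}}$ and write $c$ for $c_1$. The projection $\pi_p:\Gamma_Z^*\to\Delta^*$ keeps the markers, turns $c_p$ into $c$, and deletes all other letters. Inspection of the rules shows that

$$w\Rightarrow w'\quad\text{implies}\quad \pi_p(w)\Rightarrow\pi_p(w')\ \text{ or }\ \pi_p(w)=\pi_p(w').\tag{1}$$

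For $n\ge1$ and an input $x=a_1\cdots a_k$, put $\mathbf c=c_1\cdots c_n$ and

$$w_{x,n}=\triangleright\,\overrightarrow{r_0}\,\mathbf c\,a_1\,\mathbf c\cdots a_k\,\mathbf c\,\square\,\mathbf c .$$

Let $L_x\subseteq\Delta^*$ be the least closed set that contains $w_{x,1}(\square c)^j$ for all $j\ge0$.

**Lemma 2.**

1. *If $\mathcal M$ accepts $x$, then for every $n$ there is a $j$ with $w_{x,n}(\square\mathbf c)^j\Rightarrow^*\mathbf c\,e$.*
2. *If $\mathcal M$ does not accept $x$, then no word in $L_x$ contains $e$, the factor $cc$, or three consecutive markers.*
3. *If $\mathcal M$ rejects $x$, then $L_x$ is regular.*

**The Ontology.** Our schema has binary symbols $E$ and $R$, a unary symbol $A_m$ for each marker $m$, and three more unary symbols $M_E$, $M_{E^-}$, $M_R$ that are needed in Section 4. A value $y$ *carries* the marker $m$ if $A_m(y)$ holds, and it carries $c_p$ if $R(y,p)$ holds.

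For $w=\ell_1\cdots\ell_k$, a *$w$-path from $y_0$ to $y_{k+1}$* is a sequence $y_0,\dots,y_{k+1}$ such that $E(y_i,y_{i+1})$ holds for $0\le i\le k$ and each inner value $y_i$ carries $\ell_i$. For every rule $u\Rightarrow v$, with $p$ and $p'$ read as variables, $\mathcal O_{\rm rw}$ contains the TGD

$$\text{if there is a $u$-path from $y$ to $y'$, then there is a $v$-path from $y$ to $y'$.}$$

**Instances from Languages.** For a language $S$ and a word $w$, let $S/w=\{v\mid vw\in S\}$. A *family* over an alphabet $\Gamma$ is a set $\mathcal F$ of languages that contains $\emptyset$ and $\Gamma^*$ and is closed under arbitrary intersections and under $S\mapsto S/w$.

Given a family $\mathcal F$, a token set $Z$, and a monoid morphism $\lambda:\Gamma_Z^*\to\Gamma^*$, we define an instance $I(\mathcal F,Z,\lambda)$. Its values are the tokens, a wildcard $\ast$, and the *vertices* $y=(y^-,y^+)\in\mathcal F^2$. Three vertices have names:

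$$\alpha=(\emptyset,\emptyset),\qquad\omega=(\Gamma^*,\Gamma^*),\qquad\kappa=(\Gamma^*,\emptyset).$$

The facts are the following, for vertices $y,z$:

- $E(y,z)$ if $y^+\subseteq z^-$;
- $y$ carries $\ell\in\Gamma_Z$ if $y^-\lambda(\ell)\subseteq y^+$;
- $R(y,\ast)$;
- $M_E(\omega)$, $M_{E^-}(\alpha)$, and $M_R(\kappa)$.

Every such instance contains the instance $J_Z$ that has the following facts:

- $\alpha$ and $\omega$ carry all letters of $\Gamma_Z$;
- $R(y,\ast)$ for $y\in\{\alpha,\omega,\kappa\}$;
- $E(y,z)$ for all $y,z\in\{\alpha,\omega,\kappa\}$, except $E(\omega,\alpha)$.

Let $\mathcal F_P$ consist of $\Delta^*$ and all closed sets of words over $\Delta$ of length at most $5$. This is a finite family. The instance of Theorem 1 is

$$P=I(\mathcal F_P,\{0,1\},\pi_1).$$

**Lemma 3.** *$\mathcal O_{\rm rw}$ is true in $P$.*

Our countermodels have the same form. Let $x$ be an input that $\mathcal M$ does not accept, and put

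$$T=\{w\in\Gamma_{[n]}^*\mid\pi_p(w)\in L_x\text{ for all }p\in[n]\}.$$

Let $\mathcal F_T$ consist of all intersections of languages $T/w$, including the empty intersection $\Gamma_{[n]}^*$. This is a family. In particular, it contains $T/{\triangleright\triangleright\triangleright}$, which is empty by Lemma 2. Set

$$B_{x,n}=I(\mathcal F_T,[n],\mathrm{id}).$$

The next lemma is the central step.

**Lemma 4.** *Suppose that $\mathcal M$ does not accept $x$. Every TGD that is true in $P$ and has fewer than $n$ frontier variables is true in $B_{x,n}$.*

The idea is as follows. A match sends no frontier variable to some token $p_0$. A factor of a word in $T$ that avoids $c_{p_0}$ contains at most two markers, so each of its projections has length at most $5$. The instance $P$ records all closed sets of such words.

**The Reduction.** The instance $D_{x,n}$ consists of:

- a $w_{x,n}$-path from $s$ to $t$ on fresh values;
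- an $E$-edge from the last inner value of this path back to the last value that carries $\square$;
- $J_{[n]}$ and the facts $M_E(\omega)$, $M_{E^-}(\alpha)$, $M_R(\kappa)$, $E(\alpha,s)$, and $E(t,\omega)$.

It has a $w$-path from $s$ to $t$ exactly for the words $w=w_{x,n}(\square\mathbf c)^j$ with $j\ge0$. The CQ $q_n(y,y',p_1,\dots,p_n)$ asks for a $c_{p_1}\cdots c_{p_n}e$-path from $y$ to $y'$. Put $\bar a=(s,t,1,\dots,n)$.

**Lemma 5.** *Let $\mathcal O$ be a set of TGDs that are true in $P$ and have fewer than $n$ frontier variables. If $\mathcal M$ rejects $x$, then $\mathcal O,D_{x,n}\not\models_{\rm fin}q_n(\bar a)$.*

*Proof of Theorem 1.* Choose $n$ larger than the number of frontier variables of every TGD in $\mathcal O$. If $\mathcal M$ accepts $x$, then by Lemma 2 every model of $\mathcal O_{\rm rw}$ that contains $D_{x,n}$ has a $\mathbf c\,e$-path from $s$ to $t$. Hence $\mathcal O,D_{x,n}\models q_n(\bar a)$. If $\mathcal M$ rejects $x$, then Lemma 5 gives a finite countermodel. An algorithm for either version of query answering for $(\mathcal O,q_n)$ would thus separate the accepted from the rejected inputs. ∎

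**Example 1.** The whole theory of $P$ loses the computation: it entails $q_n(\bar a)$ on $D_{x,n}$ for every $x$. To see this, map $D_{x,n}$ to $P$. If a token goes to $\ast$, the required path can be routed through $\omega$, $\kappa$, and $\alpha$. Otherwise $s^+w\subseteq t^-$ holds for arbitrarily long words $w$. Then $s^+=\emptyset$ or $t^-=\Delta^*$, and the path can be routed through $\alpha$ or through $\omega$, respectively.

We close this section with the triangle $K_3=\{E(a,b)\mid a,b\in\{0,1,2\},\ a\ne b\}$. It has no finite basis of full TGDs, and Hosemann et al. (2025) conjectured that it has none of unrestricted TGDs either. Existential quantifiers, however, make the arithmetic of the three-element field available.

**Theorem 2.** *$K_3$ has a finite TGD-basis over the schema $\{E\}$.*

## 4 Undecidability of Fitting Ontologies

We now prove the main result.

**Theorem 3.** *There is a fitting instance $(\mathsf P,\mathsf N)$, over unary symbols and two binary symbols, such that*

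1. *some ontology fits $(\mathsf P,\mathsf N)$;*
2. *for every ontology $\mathcal O$ that fits $(\mathsf P,\mathsf N)$, there is a CQ $q$ such that query answering and finite query answering for $(\mathcal O,q)$ are undecidable.*

We make $P$ a positive example, so that Lemma 5 applies to every fitting ontology. It remains to force the rewriting steps, and the obvious attempt fails.

**Example 2.** Take the body of the TGD for $\triangleright\overleftarrow r\Rightarrow e$ as a negative example. It is already excluded by $A_\triangleright(y)\to\exists z\,A_e(z)$, which is true in $P$ and rewrites nothing.

A useful negative example must satisfy all such weaker TGDs. We achieve this by linking the body to $\alpha$, $\omega$, $\kappa$, and $\ast$. But a fitting TGD may then require these links in its body, and values created by earlier rewriting steps need not have them. We therefore use a second group of examples to force the links.

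**Examples for Rewriting.** Let $\sigma$ be a rule $u\Rightarrow v$, and let $Z$ be the set of its token variables, read as distinct tokens. The instance $N_\sigma^+$ consists of:

- a $u$-path $y_0,y_1,y_2,y_3$ and a $v$-path $y_0,z_1,\dots,z_k,y_3$, where $k=|v|$;
- $J_Z$;
- $E(y,\omega)$, $E(y,\kappa)$, $E(\alpha,y)$, and $E(\kappa,y)$ for every $y$ on the two paths;
- $R(y,\ast)$ for every $y$ on the two paths that carries some $c_p$.

The instance $N_\sigma$ is obtained by deleting all facts that mention one of $z_1,\dots,z_k$.

**Examples for Links.** Let $X\in\{E,E^-,R\}$, where $E^-(a,b)$ stands for $E(b,a)$. We want to force the TGDs

$$\begin{aligned}
\mathsf{pair}_X:&\quad X(x,y)\wedge X(x',y')\to\exists z\,\big(X(x,z)\wedge X(x',z)\big),\\
\mathsf{link}_X:&\quad M_X(x)\wedge X(x,y)\wedge X(x',y')\to X(x',y).
\end{aligned}$$

To this end, define

$$\begin{aligned}
N^1_X&=\{X(a_1,b_1),\,X(a_2,b_2)\},\\
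N^2_X&=N^1_X\cup\{X(a,b_1),\,X(a,b_2)\},\\
P_X&=N^2_X\cup\{X(a_1,b),\,X(a,b),\,X(a_2,b)\},\\
N^3_X&=\{M_X(a),\,X(a,b),\,X(a,b_1),\,X(a_1,b_1)\},\\
P'_X&=N^3_X\cup\{X(a_1,b)\}.
\end{aligned}$$

The set $\mathsf P$ consists of $P$ and all $N_\sigma^+$, $P_X$, and $P'_X$. The set $\mathsf N$ consists of all $N_\sigma$, $N^1_X$, $N^2_X$, and $N^3_X$.

**Lemma 6.** *The ontology that consists of $\mathcal O_{\rm rw}$ and all $\mathsf{pair}_X$ and $\mathsf{link}_X$ fits $(\mathsf P,\mathsf N)$.*

The next two lemmas hold for every ontology $\mathcal O$ that fits $(\mathsf P,\mathsf N)$.

**Lemma 7.** *$\mathcal O$ entails $\mathsf{pair}_X$ and $\mathsf{link}_X$ for all $X\in\{E,E^-,R\}$.*

**Lemma 8.** *Let $\sigma$ be a rule $u\Rightarrow v$, let $I$ be a model of $\mathcal O$, and let $h:N_\sigma\to I$ be a homomorphism. Then $I$ has a $v$-path from $h(y_0)$ to $h(y_3)$, where each token $p$ of $v$ is replaced by $h(p)$.*

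*Proof of Theorem 3.* Point 1 is Lemma 6. For Point 2, let $\mathcal O$ fit, and choose $n$ larger than the number of frontier variables of each of its TGDs.

Let $I\supseteq D_{x,n}$ be a model of $\mathcal O$, and consider a $w$-path from $s$ to $t$ in $I$ with $w\in\Gamma_{[n]}^*$. Every value $y$ on this path has an $E$-successor and an $E$-predecessor, because $D_{x,n}$ contains $E(\alpha,s)$ and $E(t,\omega)$. We apply Lemma 7 at the three marked values of $D_{x,n}$:

- $\mathsf{link}_E$ at $\omega$ gives $E(y,\omega)$ and $E(y,\kappa)$;
- $\mathsf{link}_{E^-}$ at $\alpha$ gives $E(\alpha,y)$ and $E(\kappa,y)$;
- $\mathsf{link}_R$ at $\kappa$ gives $R(y,\ast)$ if $y$ carries some $c_p$.

Suppose that $w\Rightarrow w'$ by a rule $\sigma$. The two values that carry the rewritten factor, their two neighbors on the path, and $J_{[n]}$ then give a homomorphism $N_\sigma\to I$. By Lemma 8, $I$ has a $w'$-path from $s$ to $t$.

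If $\mathcal M$ accepts $x$, induction and Lemma 2 thus yield $\mathcal O,D_{x,n}\models q_n(\bar a)$. If $\mathcal M$ rejects $x$, Lemma 5 gives a finite countermodel, since $P\in\mathsf P$. Recursive inseparability finishes the proof. ∎

## 5 Conclusion

Finitely many finite examples can make every fitting ontology undecidable, even though the complete theory of the positive examples is decidable. Several questions remain. We would like to know whether a single binary relation suffices, and whether one can decide if given examples admit a fitting ontology with decidable query answering. Our results also rely on the ontology using the schema of the examples. It would be interesting to study fitting with auxiliary symbols whose interpretation in the examples may be chosen freely.

## A A Basic Lemma

We characterize when a partial assignment extends to a homomorphism into $I=I(\mathcal F,Z,\lambda)$.

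Call a conjunction of atoms $\psi$ *sorted* if no variable occurs both as the second argument of $R$ and in some other position. Variables of the first kind are *token variables*, and the others are *vertex variables*. Let $g$ send some vertex variables to vertices and some token variables to $Z\cup\{\ast\}$.

The digraph $G(\psi,g)$ has nodes $\top$ and $\bot$, and nodes $y^-$ and $y^+$ for every vertex variable $y$. Its labeled arcs come from the atoms of $\psi$:

- $E(y,z)$ gives $y^+\to z^-$ with label $\varepsilon$.
- $A_m(y)$ gives $y^-\to y^+$ with label $m$.
- $R(y,x)$ gives $y^-\to y^+$ with label $c_p$ if $g(x)=p\in Z$. It gives no arc if $g(x)$ is $\ast$ or undefined.
- $M_X(y)$ prescribes both components of $y$. It gives an $\varepsilon$-arc from $\top$ to each component that must be $\Gamma^*$, and an $\varepsilon$-arc to $\bot$ from each component that must be $\emptyset$.

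The *terminals* are $\top$, $\bot$, and the nodes $y^\pm$ for which $g(y)$ is defined. We set $g(\top)=\Gamma^*$, $g(\bot)=\emptyset$, and $g(y^\pm)=g(y)^\pm$.

**Lemma 9.** *Let $\psi$ be sorted. Then $g$ extends to a homomorphism $\psi\to I$ if and only if $g(\tau)\lambda(w)\subseteq g(\tau')$ for every walk in $G(\psi,g)$ from a terminal $\tau$ to a terminal $\tau'$ with label $w$.*

*Proof.* A homomorphism gives an inclusion for each arc, and these inclusions compose along walks.

Conversely, send every unassigned token variable to $\ast$. Give every non-terminal node $\nu$ the value $g(\nu)=\bigcap g(\tau')/\lambda(w)$, where the intersection ranges over all walks from $\nu$ to a terminal $\tau'$, with label $w$. This value lies in $\mathcal F$. Now $g(\nu)\lambda(w)\subseteq g(\tau')$ holds for every walk from any node $\nu$ to a terminal $\tau'$.

It suffices to show $g(\nu)\lambda(\ell)\subseteq g(\nu')$ for each arc $\nu\to\nu'$ with label $\ell$. If $\nu'$ is a terminal, apply the last observation to the arc itself. Otherwise apply it to the arc followed by each walk from $\nu'$ to a terminal. ∎

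## B Proofs for Section 3

**Proof of Lemma 2.** Call a word *tidy* if it arises from a word $\triangleright\,\mathbf c\,b_1\mathbf c\cdots b_l\mathbf c$, with $b_i\in\Sigma$, by inserting one marker $\overrightarrow r$ or $\overleftarrow r$ somewhere after $\triangleright$. It represents the configuration with state $r$ and tape $b_1\cdots b_l$ in which the head is on the next tape symbol in the direction of the arrow. If there is no such symbol, then the head has fallen off the left end or has left the represented part of the tape on the right.

The words $w_{x,n}(\square\mathbf c)^j$ are tidy and represent the initial configuration. Rules 1 preserve the represented configuration, and Rules 2 perform one step of $\mathcal M$.

For Point 1, choose $j$ so that the accepting run stays within the represented cells. Rules 1 and 2 lead to a word $\triangleright\,\overleftarrow r\,\mathbf c\,b_1\mathbf c\cdots b_l\mathbf c$. Rules 3 and 4 turn it into $\mathbf c^{\,l+1}e$, and Rules 5 turn that into $\mathbf c\,e$.

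For Point 2, let $n=1$. A tidy word then contains neither $e$, nor $cc$, nor three consecutive markers. In particular, Rules 4 and 5 do not apply to it. Rule 3 applies only if the head has fallen off the left end. So if $x$ is not accepted, all words in $L_x$ are tidy.

For Point 3, the run visits finitely many cells. There is thus a $j_0$ such that rewriting $w_{x,1}(\square c)^{j_0+j}$ never touches the suffix $(\square c)^j$. Each start word has finitely many descendants, since no rule increases length. Hence $L_x=F_1\cup F_2(\square c)^*$ for finite sets $F_1$ and $F_2$. ∎

**Proof of Lemma 3.** Take a match $g$ of the TGD for $u\Rightarrow v$, and apply Lemma 9 to its head and the restriction of $g$ to the frontier. If a token variable is sent to $\ast$, no non-empty walk joins two terminals, because that variable occurs in $v$.

Otherwise, instantiate the tokens of $u$ and $v$ by $g$. The only non-empty walk between terminals leads from $y^+$ to $y'^-$ and has label $v$. The body gives $g(y)^+\pi_1(u)\subseteq g(y')^-$. Since $g(y')^-$ is closed, (1) gives $g(y)^+\pi_1(v)\subseteq g(y')^-$. ∎

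**Proof of Lemma 4.** Write $B=B_{x,n}$. Let $\psi$ be the head of the TGD, and let $g$ be the restriction to the frontier of a match in $B$. Let $Z\subseteq[n]$ be the set of tokens in the range of $g$, and choose $p_0\in[n]\setminus Z$.

*Homomorphisms from $B$ to $P$.* Fix $u\in\Gamma_{[n]}^*$ and $p\in[n]$. For $S\in\mathcal F_T$, put

$$W(S)=\{\pi_p(w)\mid w\in\Gamma_Z^*,\ uw\in S\},$$

and let $h(S)=h_{u,p}(S)$ be the least member of $\mathcal F_P$ that contains $W(S)$. Then $h(\emptyset)=\emptyset$. Also $h(\Gamma_{[n]}^*)=\Delta^*$, since $W(\Gamma_{[n]}^*)$ contains all words of markers.

Suppose that $S\ell\subseteq S'$ with $\ell\in\Gamma_Z\cup\{\varepsilon\}$. Then $W(S)\pi_p(\ell)\subseteq W(S')$, so $W(S)$ is contained in $h(S')/\pi_p(\ell)$. This language belongs to $\mathcal F_P$, and therefore $h(S)\pi_p(\ell)\subseteq h(S')$.

We thus obtain a homomorphism $h:B\to P$ as follows. Apply $h$ to both components of each vertex. Send a token in $Z$ to $1$ if it equals $p$, and to $0$ otherwise. Send $\ast$ and all tokens outside $Z$ to $\ast$.

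The TGD is true in $P$, so $h\circ g$ extends to a homomorphism $\psi\to P$. In particular, $\psi$ is sorted and $g$ respects the sorts. By the choice of $Z$, the digraphs $G(\psi,g)$ and $G(\psi,h\circ g)$ have the same arcs, with the tokens in the labels renamed by $h$. Lemma 9, applied in $P$, gives

$$h_{u,p}(g(\tau))\;\pi_p(w)\subseteq h_{u,p}(g(\tau'))\tag{2}$$

for all $u$ and $p$ and every walk in $G(\psi,g)$ from a terminal $\tau$ to a terminal $\tau'$ with label $w$.

*Satisfying the head in $B$.* Fix such a walk, and put $S=g(\tau)$ and $S'=g(\tau')$. By Lemma 9, we must show $Sw\subseteq S'$. The language $S'$ is an intersection of quotients of $T$. It therefore suffices to prove $uwu'\in T$ whenever $u\in S$ and $S'\subseteq T/u'$.

Fix such $u$ and $u'$, and let $p\in[n]$. For $f\in\Delta^*$, let $\mu(f)$ be $f$ with all letters $c$ deleted. Define

$$F=\{f\in\Delta^*\mid \pi_p(u)\,f\,\pi_p(u')\in L_x\ \text{ and }\ \pi_{p_0}(u)\,\mu(f)\,\pi_{p_0}(u')\in L_x\}.$$

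The map $\mu$ is the projection to a token other than $1$, so it satisfies (1). As $L_x$ is closed, so is $F$. By Lemma 2, the second condition allows at most two markers in $f$, and the first excludes the factor $cc$. All words in $F$ thus have length at most $5$, and $F\in\mathcal F_P$.

Let $w'\in\Gamma_Z^*$ with $uw'\in S'$. Then $uw'u'\in T$. Since $p_0\notin Z$, we have $\pi_{p_0}(w')=\mu(\pi_p(w'))$. Hence $\pi_p(w')\in F$. This shows $h_{u,p}(S')\subseteq F$.

Finally, $u\in S$ gives $\varepsilon\in h_{u,p}(S)$. By (2) we get $\pi_p(w)\in F$, and so $\pi_p(uwu')\in L_x$. As $p$ was arbitrary, $uwu'\in T$. ∎

**Proof of Lemma 5.** By Lemma 4, $B_{x,n}$ is a model of $\mathcal O$. By Lemma 2, $L_x$ is regular. Then $T$ is regular too, so it has finitely many quotients and $B_{x,n}$ is finite.

We map $D_{x,n}$ to $B_{x,n}$, using the identity on $J_{[n]}$. If $y$ is $s$ or an inner value of the path, put

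$$S_y=\bigcap\{T/w\mid D_{x,n}\text{ has a $w$-path from $y$ to $t$}\}.$$

Send $s$ to $(\emptyset,S_s)$, send $t$ to $(T,T)$, and send an inner value $y$ that carries $\ell$ to $(S_y/\ell,\,S_y)$.

Carried letters are clearly preserved, and so are $E(\alpha,s)$ and $E(t,\omega)$. An edge $E(y,t)$ is an $\varepsilon$-path, so $S_y\subseteq T$. Consider an edge $E(y,z)$ where $z$ is an inner value that carries $\ell$. Every $w$-path from $z$ to $t$ yields an $\ell w$-path from $y$ to $t$, so $S_y\subseteq S_z/\ell$. The map is therefore a homomorphism.

All words $w_{x,n}(\square\mathbf c)^j$ lie in $T$, so $\varepsilon\in S_s$. If the image of $\bar a$ were an answer to $q_n$, then $S_s\,\mathbf c\,e\subseteq T$. This would give $ce\in L_x$, contradicting Lemma 2. ∎

**Proof of Theorem 2.** We use two known results. For $m\ge1$, every homomorphism $K_3^m\to K_3$ is a projection followed by a permutation (Greenwell and Lovász 1974). A non-empty relation on a finite structure that is preserved by all homomorphisms from its finite powers to itself is definable by a CQ with equality (Geiger 1968). Moreover, equality on $K_3$ is defined by

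$$x\approx y\ :=\ \exists u\,\exists v\,\big(E(u,v)\wedge E(x,u)\wedge E(x,v)\wedge E(y,u)\wedge E(y,v)\big).$$

Hence every non-empty relation on $\{0,1,2\}$ that is invariant under all permutations is definable by a CQ.

For each edge $(o,i)$ of $K_3$, there is a unique field structure on $\{0,1,2\}$ with zero $o$ and unit $i$. Consider the two relations that consist of the tuples $(o,i,x,y,z)$ with $z=x+y$, respectively $z=xy$, in that field. Both are invariant under permutations, so they are defined by CQs $\mathsf{add}$ and $\mathsf{mul}$. Let $\mathcal O$ express the following statements, where 2 to 4 are asserted for every edge $(o,i)$.

1. $\approx$ is an equivalence relation on the values, and $E$ is invariant under it in both arguments.
2. Up to $\approx$, the CQs $\mathsf{add}$ and $\mathsf{mul}$ define total binary operations.
3. Up to $\approx$, these operations form a commutative ring with zero $o$ and unit $i$ that satisfies $x+x+x=o$ and $x^3=x$.
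4. $E(x,y)$ holds if and only if $(x+y+y)^2\approx i$.

Each statement amounts to finitely many TGDs. To see this, flatten the terms using $\mathsf{add}$ and $\mathsf{mul}$, and let a variable range over all values by placing it in either position of an $E$-atom in the body. If empty bodies are admitted, we also add the TGD that asserts the existence of an edge. All these TGDs are true in $K_3$.

Let $I$ be a non-empty model of $\mathcal O$. By Statement 1, the quotient map to $I/{\approx}$ preserves and reflects facts. The two instances therefore satisfy the same TGDs, and we may assume that $\approx$ is equality. Fix an edge $(o,i)$. It turns the values of $I$ into a ring as in Statement 3.

Every finitely generated subring with unit $i$ is finite and has no non-zero nilpotent elements. It is thus a product of fields, and hence isomorphic to $\mathbb F_3^m$ for some $m\ge0$ (see also McCoy and Montgomery 1937). By Statement 4, the subinstance induced on it is $K_3^m$, where $K_3^0$ is a single loop.

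Each $K_3^m$ satisfies all TGDs true in $K_3$, and every match in $I$ lies in one of these subinstances. So $I$ satisfies all TGDs true in $K_3$. ∎

## C Proofs for Section 4

**Proof of Lemma 6.** *Negative examples.* The instances $N_X^1$ and $N_X^2$ violate $\mathsf{pair}_X$ at $a_1$ and $a_2$. The instance $N_X^3$ violates $\mathsf{link}_X$.

In $N_\sigma$, the successors of $y_0$ that carry a letter of $\Gamma_Z$ are $y_1$ and $\omega$. The predecessors of $y_3$ that do so are $y_2$ and $\alpha$. These two sets are disjoint, and the only edge from the first to the second is $E(y_1,y_2)$. As $|v|\in\{1,2\}$ and $v\ne u$, there is no $v$-path from $y_0$ to $y_3$.

*The instance $P$.* Lemma 3 covers $\mathcal O_{\rm rw}$. The TGDs $\mathsf{pair}_X$ are witnessed by $\kappa$ or by $\ast$. Every $E$-successor $y$ of $\omega$ has $y^-=\Delta^*$, and is thus a successor of every vertex. Every $E$-predecessor $y$ of $\alpha$ has $y^+=\emptyset$, and is thus a predecessor of every vertex. The only $R$-successor of $\kappa$ is $\ast$. This gives the three TGDs $\mathsf{link}_X$.

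*The instances $P_X$ and $P_X'$.* No body in $\mathcal O_{\rm rw}$ has a match, since each needs both an $E$-fact and a carried letter. In both instances, $a$ and $b$ are each adjacent to all values on the opposite side. This gives all remaining TGDs that have a match.

*The instances $N_\sigma^+$.* The TGDs $\mathsf{link}_X$ have no match, and the TGDs $\mathsf{pair}_X$ are witnessed by $\kappa$ or by $\ast$. Consider a match $y,x_1,x_2,y'$ of the body of a TGD in $\mathcal O_{\rm rw}$.

Suppose first that a token variable is sent to $\ast$. Place a letter of the head that has this token at $\kappa$, any earlier letter at $\omega$, and any later letter at $\alpha$. This satisfies the head.

Otherwise $x_1$ and $x_2$ carry letters of $\Gamma_Z$, so neither is $\kappa$, $y_0$, or $y_3$. There are three cases.

- One of them is $\alpha$. Then $x_1=\alpha$ and $y\in\{\alpha,\kappa\}$, and the head can be routed through $\alpha$.
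- One of them is $\omega$. Then $x_2=\omega$ and $y'\in\{\omega,\kappa\}$, and the head can be routed through $\omega$.
- The pair $(x_1,x_2)$ is $(y_1,y_2)$ or $(z_1,z_2)$. Then $y\in\{y_0,\alpha,\kappa\}$ and $y'\in\{y_3,\omega,\kappa\}$, so there are both a $u$-path and a $v$-path from $y$ to $y'$. Inspection of the rules shows that $\{u,v\}$ is closed. Hence one of these two paths satisfies the head. ∎

The remaining proofs share the following observation. Let $\mathcal O$ fit, and let $N\in\mathsf N$ and $N'\in\mathsf P$ with $N\subseteq N'$. Some TGD of $\mathcal O$ is violated in $N$. Let $\psi$ be its head, and let $g$ be the restriction of a violating match to the frontier. Then:

- **(a)** $g$ extends to a homomorphism $\psi\to N'$;
- **(b)** $g$ does not extend to a homomorphism $\psi\to N$;
- **(c)** for every model $I$ of $\mathcal O$ and every homomorphism $h:N\to I$, the map $h\circ g$ extends to a homomorphism $\psi\to I$.

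**Proof of Lemma 7.** Let $I$ be a model of $\mathcal O$. Write $x\sim x'$ if $x$ and $x'$ have a common $X$-successor in $I$. In each of the three steps below, (a) implies that $\psi$ uses only symbols of $N'$. It also implies that every variable of $\psi$ is either *left*, meaning that it is sent to one of $a,a_1,a_2$, or *right*, meaning that it is sent to one of $b,b_1,b_2$. Every $X$-atom leads from a left variable to a right variable.

*Step 1: $\sim$ is transitive.* Use $N=N_X^2$ and $N'=P_X$. We claim that $\psi$ contains atoms $X(x_1,z)$ and $X(x_2,z)$ with $g(x_1)=a_1$ and $g(x_2)=a_2$.

Suppose not. Send every existential left variable to $a$. Send an existential right variable to $b_2$ if it is adjacent to a frontier variable with value $a_2$, and to $b_1$ otherwise. All atoms with an existential variable then hold in $N$. The other atoms hold by (a), since $N$ is an induced subinstance of $N'$. This contradicts (b).

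If $x\sim x'\sim x''$, there is a homomorphism $N\to I$ that sends $a_1,a,a_2$ to $x,x',x''$. The claim and (c) give $x\sim x''$.

*Step 2: $\mathsf{pair}_X$ holds.* Use $N=N_X^1$ and $N'=P_X$. Some connected component of $\psi$ contains both a frontier variable with value in $\{a_1,b_1\}$ and one with value in $\{a_2,b_2\}$. Otherwise, each component could be mapped to one of the two facts of $N$, contradicting (b).

A match of the body of $\mathsf{pair}_X$ is a homomorphism $h:N\to I$. A path in $\psi$ between the two frontier variables alternates between left and right variables. By (c), it yields a $\sim$-chain from $h(a_1)$ to $h(a_2)$. Step 1 then gives $h(a_1)\sim h(a_2)$.

*Step 3: $\mathsf{link}_X$ holds.* Use $N=N_X^3$ and $N'=P'_X$. Send all existential left variables to $a$ and all existential right variables to $b_1$. Every atom with an existential variable then holds in $N$. By (a) and (b), $\psi$ contains an atom on frontier variables that $g$ sends to $X(a_1,b)$, the only fact in $N'\setminus N$.

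Now suppose that $M_X(x)$, $X(x,y)$, and $X(x',y')$ hold in $I$. By Step 2, $x$ and $x'$ have a common $X$-successor $z$. Sending $a,b,a_1,b_1$ to $x,y,x',z$ is a homomorphism $N\to I$, and (c) gives $X(x',y)$. ∎

**Proof of Lemma 8.** Use $N=N_\sigma$ and $N'=N_\sigma^+$. Let $f:\psi\to N'$ extend $g$, as in (a). Then $\psi$ is sorted and has no $M_X$-atoms. Call an atom a *letter atom* for $y$ if it has the form $A_m(y)$, or the form $R(y,x)$ where $x$ is a frontier variable with $g(x)\ne\ast$.

We first normalize $f$. Send all existential token variables to $\ast$. Then send to $\kappa$ all existential vertex variables that have no letter atom. The result is still a homomorphism that extends $g$. This is because every value with an $R$-successor has the $R$-successor $\ast$, and $\kappa$ has $E$-edges to and from all vertices.

After this change, only frontier variables are sent to $y_0$ or $y_3$, because these values carry no letter. Every variable sent to $z_i$ is existential and has a letter atom. That atom must express the $i$-th letter of $v$, the only letter that $z_i$ carries.

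Call a variable sent to $z_i$ *reached* if $\psi$ contains a directed $E$-path that ends in this variable and whose variables are sent to $y_0,z_1,\dots,z_i$, in this order. Suppose that a reached variable at $z_k$ has an $E$-atom to a variable at $y_3$. Then $\psi$ contains a $v$-path between two frontier variables with values $y_0$ and $y_3$. Its tokens are frontier variables that $g$ sends to the corresponding tokens of $v$. The lemma then follows from (c).

It remains to show that this case must occur. Suppose that it does not. Among the variables sent to $z_1,\dots,z_k$, move the reached ones to $\omega$ and the unreached ones to $\alpha$. All $A_m$-atoms and $R$-atoms remain true. Consider an atom $E(y,y')$ in which some variable is moved.

- If $y$ is moved to $\alpha$ or $y'$ is moved to $\omega$, the atom holds, because $\alpha$ has an edge to every vertex and every vertex has an edge to $\omega$.
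- Suppose that $y'$ is moved from $z_i$ to $\alpha$. As $y'$ is unreached, $y$ is at $\alpha$ or $\kappa$, or is an unreached variable at $z_{i-1}$. After the move, $y$ is at $\alpha$ or $\kappa$, and the atom holds.
- Suppose that $y$ is moved from $z_i$ to $\omega$. By assumption, $y'$ is not at $y_3$. So it is at $\omega$ or $\kappa$, or is a reached variable at $z_{i+1}$. After the move, $y'$ is at $\omega$ or $\kappa$, and the atom holds.

We have extended $g$ to a homomorphism $\psi\to N_\sigma$, contradicting (b). ∎
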